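# Limits of Correlation-Magnitude Pilot Design Criteria for Compressed Sensing-based Sparse Channel Estimation in OFDM Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pilot patterns for sparse channel estimation in orthogonal frequency division multiplexing (OFDM) systems are commonly ranked by the magnitudes of the column correlations of the measurement matrix. Examples are the mutual coherence and the weighted metric of Tsai, Chu, and Huang. In this work, we show that these magnitudes do not determine the worst-case error, even approximately. For each ε > 0 and infinitely many pilot counts P, with 2P subcarriers and delay spread 2P, there are two patterns that have exactly the same magnitude at every lag and a coherence within a factor 1+ε of the optimum. One is singular on about √(2P) taps. The other has noise amplification bounded in terms of ε on all supports of size up to order P/ln⁵P. For other system sizes, and with coherence within a constant factor of the optimum, the first pattern can attain the eigenvalue bound of Tsai et al. with equality while the second has the restricted isometry property. A variant covers power-of-two sizes and shorter delay spreads. The constructions are asymptotic and non-explicit.**

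***Index Terms*—Compressed sensing (CS); OFDM; sparse channel; pilot design; homometric sets.**

## I. Introduction

An OFDM receiver learns the channel from pilots carried on $P$ of its $N$ subcarriers. When only $S$ of the $L$ channel taps are non-zero, compressed sensing (CS) allows $P$ to be smaller than $L$. The error then depends on the pilot locations through the smallest eigenvalues of the $S\times S$ submatrices of a Gramian matrix. There are too many such submatrices to examine, so pilot design relies on simpler criteria.

The usual criterion is the mutual coherence [1]–[3]. In [4], Tsai, Chu, and Huang combine the Toeplitz structure of the Gramian matrix with the trace inequality of [5]. They obtain a tighter error bound, and a criterion that weights the $S-1$ largest correlation magnitudes. Because of the Welch bound [6], both guarantees end at a sparsity of order $\sqrt P$ when $L\ge 2P$. In contrast, a random pattern has the restricted isometry property (RIP) once $P$ is of order $S\ln(2S)\ln(2eN/S)$ [7]. It is natural to ask how much more could be gained by using every magnitude, together with the lag at which it occurs.

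Two kinds of limitation are known. In [8] and [9], certain difference-set patterns of optimal coherence are shown to have $O(\sqrt P)$ dependent columns. In [10], Kümmerle and Mixon replace the Gramian entries by their absolute values. They show that this estimate certifies sparsity $P^{2/3-o(1)}$ for suitable matrices that are not pilot matrices, and that $2/3$ is its limiting exponent when $P/L\to0$. These works do not give a good and a bad pilot pattern with the same magnitudes. The magnitudes form the power spectrum of the pattern and constrain it strongly, so a better function of them might still have separated good patterns from bad ones.

In this work, we prove that no function does so in general. For infinite families of system sizes, we construct pairs of patterns with identical magnitudes. One pattern fails at a sparsity of order $\sqrt P$, while the other is stable up to order $P/\ln^5L$. For $N=L=2P$, this happens within a factor $1+\epsilon$ of the optimal coherence, with stability constants that depend on $\epsilon$. At that coherence, the gap is the largest possible up to the logarithmic factor. To our knowledge, no such pairs were known. The identities that equalize the magnitudes are classical [11], [12]. Our contribution is to make one member fail and the other succeed while keeping the coherence small.

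## II. Preliminaries

### A. System Model

We use the model of [4], with $3\le L\le N$. A pilot pattern is a set $\Omega\subset\mathbb Z_N$ of $P$ subcarriers with equal power. After the known pilot symbols are removed, the observation is

$$\tilde{\mathbf R}=\mathbf\Phi\mathbf h+\tilde{\mathbf v},\tag{1}$$

where $\mathbf h\in\mathbb C^L$ is $S$-sparse and $\tilde{\mathbf v}$ is noise. The rows of $\mathbf\Phi$ are $\mathbf w_i/\sqrt P$ for $i\in\Omega$, where $\mathbf w_i=(e^{-j2\pi i\ell/N})_{0\le\ell<L}$. For a real function $f$ on $\mathbb Z_N$, define

$$\hat f(\ell)=\sum_i f(i)e^{-j2\pi i\ell/N},\qquad \mathbf T(f)=\sum_i f(i)\,\mathbf w_i^H\mathbf w_i .$$

The Gramian matrix $\mathbf G=\mathbf\Phi^H\mathbf\Phi=\mathbf T(1_\Omega)/P$ is Toeplitz, with correlation coefficients $\phi_\ell=\hat 1_\Omega(\ell)/P$.

For a Hermitian matrix $\mathbf A$, let $\|\mathbf A\|_{(S)}$ be the maximum of $|\mathbf x^H\mathbf A\mathbf x|$ over $S$-sparse unit vectors. Let $\mathbf G_\Delta$ be the principal submatrix on a support $\Delta$, and put

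$$\lambda_S(\Omega)=\min_{|\Delta|=S}\lambda_{\min}(\mathbf G_\Delta),\qquad \delta_S(\Omega)=\|\mathbf G-\mathbf I\|_{(S)}.\tag{2}$$

Thus $1/\lambda_S$ is the worst-case noise amplification of least squares on the correct support, and $\delta_S$ is the RIP constant. Both $1/\lambda_S$ and $\delta_S$ are non-decreasing in $S$.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless they carry a subscript.

### B. Criteria Based on Correlation Magnitudes

Let $|\phi'_1|\ge\dots\ge|\phi'_{L-1}|$ be the sorted magnitudes of $\phi_1,\dots,\phi_{L-1}$. The mutual coherence and the metric of [4] are

$$\mathbb M=|\phi'_1|,\qquad \mathbb W=\sum_{m=1}^{S-1}(S-m)|\phi'_m|^2 .$$

The error bound in [4] rests on the inequalities

$$\lambda_S\ \ge\ \lambda_{\mathbb W}\triangleq1-\sqrt{2\mathbb W(1-1/S)}\ \ge\ \lambda_{\mathbb M}\triangleq 1-(S-1)\mathbb M.\tag{3}$$

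Our proofs use only the outer inequality $\lambda_S\ge\lambda_{\mathbb M}$, which is Gershgorin's theorem.

For $P<L$, the Welch bound states that $\mathbb M\ge\mu_0$, where $\mu_0^2=(L-P)/(P(L-1))$. If $L=N$, Parseval's identity shows that $\mu_0^2$ is the mean of $|\phi_1|^2,\dots,|\phi_{N-1}|^2$. Since $\mathbb W=\sum_{t=1}^{S-1}\sum_{m\le t}|\phi'_m|^2$, we then have

$$\binom S2\mu_0^2\le\mathbb W\le\binom S2\mathbb M^2.\tag{4}$$

For $S\ge2$, equality holds on the left exactly when all these magnitudes equal $\mu_0$.

### C. Homometric Pilot Patterns

Two patterns $\Omega^+$ and $\Omega^-$ are *homometric* if $|\hat1_{\Omega^+}(\ell)|=|\hat1_{\Omega^-}(\ell)|$ for all $\ell$. Their Gramian matrices then agree entrywise in absolute value. We use two classical sources of such pairs [11], [12].

1) If $N=2P$, a pattern and its complement are homometric, because their transforms are opposite at every non-zero lag.

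2) Suppose that $D$ lies in a subgroup of $\mathbb Z_N$, and that $B$ meets each coset of this subgroup at most once. Then $B+D$ and $B-D$ each have $|B||D|$ elements. Their transforms are $\hat1_B\hat1_D$ and $\hat1_B\overline{\hat1_D}$, so they are homometric.

## III. Proposed Pilot Pattern Pairs

### A. Properties of the Measurement Matrix

We use two seminorms on real functions on $\mathbb Z_N$:

$$\|f\|_\wedge=\max_{0\le\ell<L}|\hat f(\ell)|,\qquad \|f\|_{(S)}=\|\mathbf T(f)\|_{(S)}.$$

Translating $f$ conjugates $\mathbf T(f)$ by a diagonal unitary matrix, so both seminorms are translation invariant. Moreover, $\mathbf T(1)=N\mathbf I$, and $\mathbf T(f)$ is positive semi-definite when $f\ge0$. Hence, for any real function $F$,

$$\lambda_S(\Omega)\ge\frac NP\min_i F(i)-\frac{\|1_\Omega-F\|_{(S)}}P,\tag{5}$$

$$\delta_S(\Omega)\le\max_i\Big|\frac NPF(i)-1\Big|+\frac{\|1_\Omega-F\|_{(S)}}P.\tag{6}$$

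These inequalities will show that $\Omega^+$ is good. To make $\Omega^-$ fail, we use the mechanism of [8], [9].

*Lemma 1:* Let $L=N$, and let $Q\ge2$ divide $N$. If $\Omega$ misses a residue class modulo $Q$, then

$$\lambda_S(\Omega)\le1-\frac{S-1}{Q-1},\qquad 1\le S\le Q.$$

*Proof:* After a translation, we may assume that $\Omega$ contains no multiple of $Q$. The $Q$ columns at the delays $tN/Q$ then sum to zero. The off-diagonal entries of their Gramian matrix therefore have mean $-1/(Q-1)$. If $\mathbf x$ is the normalized indicator of a uniformly random $S$-subset of these delays, the expectation of $\mathbf x^H\mathbf G\mathbf x$ is $1-(S-1)/(Q-1)$. ■

### B. Selection of Pilot Subcarriers

We need to round a fractional pattern $F$ to a true pattern with a small error in both seminorms. Independent rounding would cost a factor $\sqrt{\ln L}$ in the coherence. We avoid this loss by combining Spencer's partial coloring method and repeated halving [13], [14] with the following result of Rudelson and Vershynin [15], in the form of [16, Lemma 12.36]. Throughout, $\boldsymbol\xi=(\xi_t)$ consists of independent uniform signs.

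*Theorem 1 ([15], [16]):* Let $\mathbf a_1,\dots,\mathbf a_m\in\mathbb C^L$ be row vectors with entries of modulus at most one, and let $S\le m$. Then

$$\mathbb E\Big\|\sum_t\xi_t\mathbf a_t^H\mathbf a_t\Big\|_{(S)}\le C\ln(4S)\sqrt{S\ln(8L)\ln(9m)}\ \Big\|\sum_t\mathbf a_t^H\mathbf a_t\Big\|_{(S)}^{1/2}.$$

The next lemma carries one additional seminorm through Spencer's argument.

*Lemma 2:* Let $f_1,\dots,f_m$ be real functions on $\mathbb Z_N$ with $\|f_t\|_1\le1$. Let $\nu$ be a seminorm on $\mathbb R^m$, and put $R=\mathbb E\,\nu(\boldsymbol\xi)$. Then some $\boldsymbol\chi\in\{\pm1\}^m$ satisfies

$$\Big\|\sum_t\chi_tf_t\Big\|_\wedge\le C\sqrt{m\ln(2+L/m)},\qquad \nu(\boldsymbol\chi)\le CR\ln\ln(8L).$$

*Proof:* We assign the signs in rounds. Suppose that $u\ge7$ indices are still unsigned. Give them random signs, and give the other indices the value zero. By Jensen's inequality, this vector has expected seminorm at most $R$. Hence $\nu\le2R$ with probability at least $1/2$.

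Let $Y_1,\dots,Y_{2L}$ be the real and imaginary parts of the transform of the signed sum at $0\le\ell<L$. For $\tau\ge2$, let $Z_b$ be the integer nearest to $Y_b/(2\tau\sqrt u)$. Hoeffding's inequality gives

$$\Pr(|Z_b|\ge s)\le2e^{-(2s-1)^2\tau^2/2},\qquad s=1,2,\dots$$

Since $x\log_2(1/x)\le C\min(\sqrt x,1-x)$ on $[0,1]$, the entropy of $Z_b$ is at most $Ce^{-\tau^2/4}$. Take $\tau=C\sqrt{\ln(2+L/u)}$ with $C$ large enough that $\mathbf Z=(Z_b)$ has entropy at most $u/20$ bits. By Markov's inequality, with probability at least $3/4$, $\mathbf Z$ takes a value whose probability is at least $2^{-u/5}$. There are at most $2^{u/5}$ such values.

It follows that at least $2^{0.8u-2}$ sign vectors with $\nu\le2R$ share one value of $\mathbf Z$. A Hamming ball of radius $u/10$ has at most $2^{0.47u}<2^{0.8u-2}$ points. Two of these vectors therefore differ in more than $u/10$ places. Half of their difference signs more than $u/10$ indices. It has $\nu\le2R$, and it contributes at most $\tau\sqrt{2u}$ to $\|\cdot\|_\wedge$.

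Repeat until $u\le\max(6,m/\ln(8L))$, which takes at most $C\ln\ln(8L)$ rounds. Since $u$ decreases geometrically, the contributions to $\|\cdot\|_\wedge$ sum to at most $C\sqrt{m\ln(2+L/m)}$.

Finally, sign the remaining indices at random. By Hoeffding's inequality and a union bound, their contribution is at most $\min(u,2\sqrt{u\ln(16L)})\le C\sqrt m$ with probability at least $3/4$. Some such choice also has $\nu\le2R$. The triangle inequality completes the proof. ■

*Lemma 3:* Let $r,S\ge1$ be integers with $S\ln^5L\le n\le L$. Let $X_1,\dots,X_n$ be random integer-valued functions on $\mathbb Z_N$ such that

$$\|X_t\|_1\le r\ \text{ always},\qquad \sum_t\mathbb E|X_t(i)|\le rn/N\ \text{ for all } i.$$

Put $F=\sum_t\mathbb EX_t$. Then one can choose a possible value $x_t$ of each $X_t$ so that

$$\Big\|\sum_tx_t-F\Big\|_\wedge\le C_r\sqrt{n\ln(2L/n)},\tag{7}$$

$$\Big\|\sum_tx_t-F\Big\|_{(S)}\le C_r\sqrt{Sn\ln^5L}.\tag{8}$$

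*Proof:* At level $k$ we keep, for each $t$, a list of $2^k$ possible values of $X_t$, with repetitions allowed. Let $F_k$ be $2^{-k}$ times the sum of all listed functions. Let $A_k$ be $2^{-k}$ times the sum of their absolute values, and put $a_k=\|A_k\|_{(S)}$.

Each $X_t$ has finitely many values, so long lists approximate its distribution arbitrarily well. We can therefore start at a level $J$ where both seminorms of $F_J-F$ are at most one and $a_J\le2rn$.

To pass from level $k$ to level $k-1$, pair the entries within each list. This gives $m=n2^{k-1}$ pairs $(y_b,z_b)$. Keep $y_b$ if $\chi_b=1$, and keep $z_b$ otherwise. Then

$$F_{k-1}-F_k=2^{-k}\sum_b\chi_b(y_b-z_b),\qquad A_{k-1}-A_k=2^{-k}\sum_b\chi_b(|y_b|-|z_b|).$$

Let $\nu(\boldsymbol\chi)$ be the sum of the $\|\cdot\|_{(S)}$ seminorms of the two right-hand sides.

Each listed function is a sum, without cancellation, of $r$ terms that are zero or signed unit point masses. The two right-hand sides thus split into $4r$ sums to which Theorem 1 applies, with each vector equal to zero or to some $\mathbf w_i$. In each sum, the unsigned point masses add up to at most $2^kA_k$. Since $S\le n\le L$, we obtain

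$$\mathbb E\,\nu(\boldsymbol\xi)\le C_r\sqrt{k2^{-k}Sa_k}\,\ln^2L .$$

Apply Lemma 2 to the functions $(y_b-z_b)/(2r)$, and use $\ln\ln(8L)\le C\sqrt{\ln L}$. This gives signs for which

$$\|F_{k-1}-F_k\|_\wedge\le C_r\sqrt{2^{-k}n\ln(2L/n)},\qquad \nu(\boldsymbol\chi)\le\theta_k\sqrt{a_k},\tag{9}$$

where $\theta_k=C_r\sqrt{k2^{-k}S\ln^5L}$.

In particular, $a_{k-1}\le a_k+\theta_k\sqrt{a_k}$, so $\sqrt{a_{k-1}}\le\sqrt{a_k}+\theta_k/2$. Since $\sum_k\theta_k\le C_r\sqrt{S\ln^5L}\le C_r\sqrt n$, we have $a_k\le C_rn$ at every level. At level zero, $F_0=\sum_tx_t$. Summing (9) over $k$ proves (7) and (8). ■

### C. Pairs with Nearly Optimal Coherence

Let $q$ be an odd prime power, and let $N=L=2P=q^2-1$. Let $\alpha$ be a primitive element of $\mathbb F_{q^2}$, and let $\eta$ be the quadratic character of this field, with $\eta(0)=0$. We start from the Sidelnikov set [17]

$$U=\{i\in\mathbb Z_N:\eta(\alpha^i+1)=-1\}.$$

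The elements $\alpha^i+1$ cover every non-square once, so $|U|=P$. Let $E$ be the set of the $q-1$ multiples of $q+1$. For $i\in E$, the element $\alpha^i+1$ lies in $\mathbb F_q$ and hence is a square in $\mathbb F_{q^2}$. Thus $U\cap E=\emptyset$.

Furthermore, $2\cdot1_U(i)=1-\eta(\alpha^i+1)-1_{\{N/2\}}(i)$. At a non-zero lag, the transform of $\eta(\alpha^i+1)$ is, up to sign, a Jacobi sum of two non-trivial characters. Such a sum has modulus $q$ or $1$ [18, Ch. 5]. Therefore

$$|\hat1_U(\ell)|\le(q+1)/2,\qquad \ell\ne0.\tag{10}$$

We now move a small fraction of the pilots while leaving $E$ empty. The pattern remains singular, and its complement becomes stable.

*Theorem 2:* Let $0<\epsilon<1$ and $\kappa=c\,\epsilon^2/\ln(2/\epsilon)$, where $c$ is a small absolute constant. Let $q$ be an odd prime power that is sufficiently large in terms of $\epsilon$, and let $N=L=2P=q^2-1$. Then there are homometric patterns $\Omega^\pm$, with $P$ pilots each, such that:

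1) $\mathbb M\le(1+\epsilon)/q<(1+\epsilon)\mu_0$. Hence, for every $S$, $\mathbb W$ is within a factor $(1+\epsilon)^2$ of its minimum over all patterns with $P$ pilots.

2) $\lambda_S(\Omega^-)\le1-(S-1)/q$ for $S\le q+1$. In particular, $\lambda_{q+1}(\Omega^-)=0$.

3) $\lambda_S(\Omega^+)\ge\kappa$ for all $S\le\kappa P/\ln^5L$.

*Proof:* Put $g=\lceil C_0\epsilon^{-2}\ln(2/\epsilon)\rceil$, where $C_0$ is a large absolute constant. Let $V=\mathbb Z_N\setminus(U\cup E)$ and $n=\lfloor|V|/g\rfloor$. For large $q$,

$$N/(3g)\le n\le N/(2g),\qquad P-gn\le q+g\le n.$$

We can therefore partition $U$ into cells $U_1,\dots,U_n$ and $V$ into cells $V_1,\dots,V_n$, all of size $g$ or $g+1$. At most $q+2g$ cells have the larger size.

Let $X_t$ be a unit mass at a uniform point of $V_t$, minus a unit mass at a uniform point of $U_t$. Then $\sum_t\mathbb E|X_t(i)|\le1/g\le3n/N$. Apply Lemma 3 with $r=3$ and $S=\lfloor\kappa P/\ln^5L\rfloor$. Define

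$$1_{\Omega^-}=1_U+\sum_tx_t,\qquad \Omega^+=\mathbb Z_N\setminus\Omega^-.$$

These sets have $P$ elements each and are homometric. Since $\Omega^-$ misses $E$, Lemma 1 gives 2).

The mean $F$ equals $(1-2\cdot1_U)/g$ on every cell of size $g$. Each larger cell, and each point of $E$, adds $1/g$ to the $l_1$ distance between these two functions. That distance is thus at most $2q/g+2$. By (7) and (10), for $\ell\neq0$,

$$|\hat1_{\Omega^-}(\ell)|\le\Big(1-\frac2g\Big)\frac{q+1}2+\frac{2q}g+2+Cq\sqrt{\frac{\ln(6g)}g}\le\Big(\frac12+\frac\epsilon4\Big)q+3,$$

provided that $C_0$ is large enough. Dividing by $P$ gives $\mathbb M\le(1+\epsilon)/q$ for large $q$. Since $\mu_0^2=1/(q^2-2)$, statement 1) follows from (4).

Finally, $1-1_U-F\ge1/(g+1)$ at every subcarrier. Using this function in (5), together with (8), gives

$$\lambda_S(\Omega^+)\ge\frac2{g+1}-C\sqrt{\kappa/g}\ \ge\ \kappa$$

when $c$ is small enough. ■

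### D. Pairs Attaining the Error Bound

The constant $\kappa$ in Theorem 2 is small. We next make $\Omega^+$ a near-isometry, and make (3) an equality for $\Omega^-$.

Let $p\ge3$ be a prime power and $v=p^2+p+1$. By Singer's theorem [19], there is a set $D\subset\mathbb Z_v$ of size $p+1$ whose differences represent each non-zero residue exactly once. It follows that

$$\rho(s)\triangleq\#\{(d,d')\in D^2:d+d'=s\}\le2.\tag{11}$$

Suppose that $B$ has holes along a copy of $D$. In $B-D$, one hole from each of the $p+1$ translates falls at the same position, which is left empty. In $B+D$, at most two holes coincide, by (11).

Let $g$ be the least power of two with $g\ge pv$. For any powers of two $a,m\ge1$, put

$$Q=va,\qquad N=L=Qmg,\qquad P=mp(p+1)(Q-1).\tag{12}$$

These sizes satisfy $p<L/P<3p$.

*Theorem 3:* For each prime power $p\ge3$, there is $c_p>0$ with the following property. If the sizes (12) satisfy $Q\le c_p\sqrt P$, and $P$ is sufficiently large in terms of $p$, then there are homometric patterns $\Omega^\pm$, with $P$ pilots each, such that:

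1) $\mathbb M=1/(Q-1)$.

2) $\lambda_S(\Omega^-)=\lambda_{\mathbb W}=\lambda_{\mathbb M}=1-(S-1)/(Q-1)$ for $2\le S\le Q$.

3) $\delta_S(\Omega^+)\le1/(p-1)$ for all $S\le c_pP/\ln^5L$.

*Proof:* Since $v$ is odd, we may write the subcarriers as $(s,y)\in\mathbb Z_v\times\mathbb Z_{amg}$. The residue modulo $Q$ corresponds to $(s,y\bmod a)$. We identify $D$ with $D\times\{0\}$.

Split each class of $y$ modulo $a$ into $m$ cells of size $g$, which gives $n=am$ cells. Call a cell special if its class is zero, and ordinary otherwise. Attach a list to each cell:

- For an ordinary cell, list every $s\in\mathbb Z_v$ exactly $p$ times.
- For a special cell, list every $s\notin D$ exactly $p+1$ times.

Both lists have length at most $pv\le g$. Assign the entries of the list to distinct elements $y$ of the cell, uniformly at random. Let $X_t$ be the indicator of the resulting points $(s,y)$ for cell $t$. The mean $F$ equals $p/g$ over ordinary cells and $(p+1)1_{s\notin D}/g$ over special cells.

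Since $N=vng$, Lemma 3 applies with $r=(p+1)v$ and $S=\lfloor c_pP/\ln^5L\rfloor$. It gives a set $B$, with $1_B=\sum_tx_t$, whose points have distinct $y$-coordinates. Its size is

$$m\big((a-1)pv+p^2(p+1)\big)=mp(Q-1).$$

Hence $\Omega^\pm=B\pm D$ are homometric patterns with $P$ pilots. Put $F^\pm(i)=\sum_{d\in D}F(i\mp d)$. Each function $1_{\Omega^\pm}-F^\pm$ is a sum of $p+1$ translates of $1_B-F$. Since $n\le P$ and $L/n=vg$,

$$\|1_{\Omega^\pm}-F^\pm\|_\wedge\le C_p\sqrt P,\qquad \|1_{\Omega^\pm}-F^\pm\|_{(S)}\le C_p\sqrt{SP\ln^5L}.\tag{13}$$

The number of $d\in D$ with $s+d\notin D$ is zero for $s=0$, and is $p$ otherwise. Thus $\Omega^-$ has no multiple of $Q$, and it has exactly $mp(p+1)$ pilots in each other class modulo $Q$. Its correlation at each of the $Q-1$ non-zero multiples of $N/Q$ is therefore $-1/(Q-1)$.

At the other non-zero lags, the transform of the $Q$-periodic function $F^-$ vanishes. There, (13) gives $|\phi_\ell|\le C_p/\sqrt P\le1/(Q-1)$ for small $c_p$. This proves 1). It also gives $\mathbb W=\binom S2/(Q-1)^2$ for every $S\le Q$. Lemma 1 and Gershgorin's theorem now prove 2).

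For $\Omega^+$, the function $(N/P)F^+$ equals $Q/(Q-1)$ over ordinary cells. Over special cells it equals

$$\frac Q{Q-1}\cdot\frac{p+1-\rho(s)}p .$$

By (11) and $Q-1\ge p(p+1)$, it is everywhere within $p^{-1}+p^{-2}$ of one. For small $c_p$, (6) and (13) give

$$\delta_S(\Omega^+)\le p^{-1}+p^{-2}+p^{-3}\le\frac1{p-1}.\qquad■$$

For large $a$, the smallest admissible $m$ gives $Q\ge c_p\sqrt{P/2}$. The coherence is then within a factor $C_p$ of the Welch bound.

### E. Pairs for Shorter Delay Spreads

In practice, $N$ is usually a power of two and $L$ is smaller than $N$. The same idea applies if the empty residue class is replaced by an empty frequency band. The failure then occurs on every long run of consecutive taps.

*Theorem 4:* For each $0<\delta<1$, there is $C_\delta$ with the following property. Let $N$ and $P$ be powers of two with $2P\le L\le N$, $N\ge C_\delta P$, and $P\ge C_\delta\ln^5L$. Put $\gamma=\sqrt{\ln(L/P)/P}$. Then there are homometric patterns $\Omega^\pm$, with $P$ pilots each, such that:

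1) $\mathbb M\le C_\delta\gamma$.

2) For $\Omega^-$, every set $\Delta$ of $S$ consecutive taps has $\lambda_{\min}(\mathbf G_\Delta)\le C_\delta e^{-\gamma S}$.

3) $\delta_S(\Omega^+)\le\delta$ for all $S\le P/(C_\delta\ln^5L)$.

*Proof:* Fix a power of two $k\ge4/\delta$. Put $M=N/2^k$, and let $\Gamma$ be the subgroup of multiples of $M$. The set $D=\{M,2M,4M,\dots,2^{k-1}M\}\subset\Gamma$ has $k$ elements and satisfies (11).

For large $C_\delta$, the number $n=P/k$ divides $M$, and $\gamma\le2^{-k}$. Split $\{0,\dots,M-1\}$ into $n$ equal cells, and call $y$ special if $y<\lfloor\gamma N\rfloor$. Let $X_t$ be a unit mass at $y+s$, where $y$ is uniform in cell $t$. Given $y$, take $s$ uniform in $\Gamma\setminus D$ if $y$ is special, and uniform in $\Gamma$ otherwise.

The mean $F$ equals $n/N$ outside the special cosets $y+\Gamma$. On a special coset, it vanishes on $y+D$ and equals $(n/N)2^k/(2^k-k)$ elsewhere. Lemma 3, with $r=2$ and $S=\lfloor P/(C_\delta\ln^5L)\rfloor$, gives a set $B$ of $n$ points in distinct cosets. Put $\Omega^\pm=B\pm D$.

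We have $\|F-n/N\|_1\le2k\gamma n$ and $|\phi_\ell|\le|\hat1_B(\ell)|/n$, so (7) proves 1).

Define $F^+$ as in the previous proof. The function $(N/P)F^+$ equals one outside the special cosets, and equals $(1-\rho(s)/k)2^k/(2^k-k)$ on them. It is thus within $2/k\le\delta/2$ of one. Inequalities (6) and (8) prove 3).

For 2), note that $\Omega^-$ contains no special $y$. The pilot frequencies $i/N$ therefore avoid an open arc of length $\gamma$, with some midpoint $\theta_0$. Put $b=\lfloor1/\gamma\rfloor$. The claim is trivial for $S<b$, so let $u=S-b\ge0$. With $T_u$ the Chebyshev polynomial of degree $u$, define

$$K(\theta)=\sum_{\ell=0}^{b-1}e^{-j2\pi\ell\theta},\qquad f(\theta)=K(\theta)\,e^{-j\pi u\theta}\,T_u\!\Big(\frac{\cos\pi\theta}{\cos(\pi\gamma/2)}\Big).$$

Since $T_u$ has the parity of $u$, the function $f(\theta-\theta_0)$ is the frequency response of a vector $\mathbf x$ on the taps $0,\dots,S-1$. At the pilots, the Chebyshev factor has modulus at most one. Gershgorin's theorem, applied to the $b$ taps of $K$, gives

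$$\mathbf x^H\mathbf G\mathbf x\le b(1+b\mathbb M)\le C_\delta b .$$

Now let $\beta=\pi\gamma/4$ and $|\theta|\le\gamma/4$. Then $|K(\theta)|\ge b/2$, and the argument of $T_u$ is at least $\cos\beta/\cos2\beta\ge1/\cos\beta\ge\cosh\beta$. The Chebyshev factor is therefore at least $e^{u\beta}/2$. By Parseval's identity,

$$\|\mathbf x\|_2^2\ge\frac{\gamma b^2}{32}e^{2u\beta}\ge c\,b\,e^{\gamma S}.$$

This proves 2) for the first $S$ taps. Since $\mathbf G$ is Toeplitz, it holds for every run of $S$ taps. ■

## IV. Performance Evaluation

Table I compares the three constructions. In each row, the two patterns receive the same score from every criterion based on correlation magnitudes.

**TABLE I.** Properties of the pairs, under the size conditions of each theorem. The last column holds up to a sparsity of order $P/\ln^5L$.

| Pair | Coherence | Pattern $\Omega^-$ | Pattern $\Omega^+$ |
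|---|---|---|---|
| Theorem 2 | $\le(1+\epsilon)\mu_0$ | singular at $S=\sqrt{2P+1}+1$ | $\lambda_S\ge\kappa$ |
| Theorem 3 | $1/(Q-1)$ | equality in (3), singular at $S=Q$ | $\delta_S\le1/(p-1)$ |
| Theorem 4 | $\le C_\delta\gamma$ | $\lambda_S\le C_\delta e^{-\gamma S}$ | $\delta_S\le\delta$ |

Consider any lower bound on $\lambda_S$ that is valid for all patterns and depends only on the system sizes and the magnitudes. It takes the same value on both members of a pair. For the pattern $\Omega^+$ of Theorem 3, it is therefore at most $\lambda_{\mathbb W}$ for $S\le Q$, and at most zero for $S\ge Q$. The true value stays above $1-1/(p-1)$ up to order $P/\ln^5L$.

The gap persists when the support is unknown. If $\lambda_Q(\Omega^-)=0$, splitting a null vector gives two different channels, each with at most $\lceil Q/2\rceil$ taps, that produce the same noiseless observation. No estimator recovers both. For $\Omega^+$, the best $S$-sparse least-squares fit satisfies $\|\mathbf\Phi(\hat{\mathbf h}-\mathbf h)\|_2\le2\|\tilde{\mathbf v}\|_2$, and hence

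$$\|\hat{\mathbf h}-\mathbf h\|_2^2\le4\|\tilde{\mathbf v}\|_2^2/\lambda_{2S}(\Omega^+).$$

If $\delta_{26S}<1/6$, then $24S$ iterations of orthogonal matching pursuit also have error $O(\|\tilde{\mathbf v}\|_2)$ [20], [16, Thm. 6.25]. Theorem 3 with $p\ge8$, and Theorem 4 with $\delta<1/6$, meet this condition up to order $P/\ln^5L$.

We next ask whether the gaps could be larger. Every pattern has $\lambda_S\ge1/2$ for $S\le1/(2\mathbb M)$, and $\lambda_{P+1}=0$ when $P<L$. At a coherence of order $P^{-1/2}$, the exponents $1/2$ and $1$ in our pairs are therefore the extreme ones.

The gap in the RIP constant is also asymptotically sharp. For a homometric pair and a support of size $S$, the matrices $\mathbf G_\Delta^\pm-\mathbf I$ have trace zero and a common squared Frobenius norm $S\sigma^2$. The spectral norm of each is at least $\sigma$, and by [5] it is at most $\sigma\sqrt{S-1}$. Hence

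$$\delta_S(\Omega^-)\le\sqrt{S-1}\ \delta_S(\Omega^+).\tag{14}$$

Take $a=1$ and $S=Q=p^2+p+1$ in Theorem 3, with $m$ large. Then $\delta_S(\Omega^-)\ge1$ and $\delta_S(\Omega^+)\le1/(p-1)$. The factor in (14) is thus attained up to $1+O(1/p)$.

Finally, at an exact optimum of the criterion there may be no good pattern at all. For Singer complements, the dependence below is known from [8]. It extends to all minimizers by Turyn's classical self-conjugacy argument [21], which we include for completeness.

*Theorem 5:* Let $a\ge2$ be an integer, $N=L=4^a-1$, and $P=2^{2a-1}$. Suppose that $\Omega$ minimizes $\mathbb M$, or minimizes $\mathbb W$ for some sparsity of at least two. Then $\lambda_S(\Omega)=\lambda_{\mathbb W}=1-(S-1)/2^a$ for $2\le S\le2^a+1$.

*Proof:* Here $\mu_0=2^{-a}$, and the complement of a Singer difference set attains this value [8], [19]. By (4), every minimizer has $|\phi_\ell|=2^{-a}$ for all $\ell\ne0$.

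Put $Q=2^a+1$, $\zeta=e^{j2\pi/Q}$, and $z_t=\hat1_\Omega(tN/Q)\in\mathbb Z[\zeta]$. Then $z_0=P$, and $z_t\bar z_t=4^{a-1}$ for $0<t<Q$. Since $2^a\equiv-1\pmod Q$, complex conjugation is a power of the automorphism $\zeta\mapsto\zeta^2$, which fixes every prime ideal above $2$. Thus $z_t$ and $\bar z_t$ have equal valuations at these ideals, and $2^{a-1}$ divides every $z_t$.

Since $Q$ is odd, Fourier inversion shows that the number of pilots congruent to $s$ modulo $Q$ is $2^{a-1}m_s$ for an integer $m_s$. Counting the pilots and applying Parseval's identity give

$$\sum_sm_s=2^a,\qquad\sum_sm_s^2=\frac{4^a+2^a}Q=2^a .$$

Every $m_s$ is therefore $0$ or $1$, and one of the $Q$ values is $0$. Lemma 1 and Gershgorin's theorem complete the proof. ■

## V. Conclusion

In this work, we have constructed pilot patterns, for infinite families of system sizes, that share every correlation magnitude but whose stable sparsity levels differ by a factor of order at least $\sqrt P/\ln^5L$. For $N=L=2P$, such pairs occur arbitrarily close to the optimum of the criterion in [4]. For the pairs of Theorem 3, no function of the magnitudes improves on the bound in [4], although one member is a near-isometry at almost linear sparsity. A criterion that separates these patterns must use the phases of the correlations. The results are asymptotic and concern worst-case supports, so they do not contradict the average gains simulated in [4] for $P=25$. We leave open whether one pair can combine the coherence of Theorem 2 with the small RIP constant of Theorem 3.
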